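# On the sharp error tolerance for quasi φ-nonexpansive constraint mappings in quasi-equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the anchored proximal point algorithm of Djafari Rouhani and Mohebbi when the values of the quasi φ-nonexpansive constraint mapping are known only up to a Hausdorff distance $\delta_k$. We keep their assumptions on the problem, and work in a uniformly convex space whose dual has modulus of convexity of power type $s$. Strong convergence persists if $\delta_k=o(\alpha_k^{s-1/s})$, where $\alpha_k$ are the anchoring weights. The exponent cannot be lowered in $L^p[0,1]$ for any $1<p<\infty$. In infinite-dimensional Hilbert spaces, for $\delta_k\to0$, we compute the worst asymptotic error exactly, and we find that summable errors can destroy convergence. We also show that in $L^p[0,1]$ the best fixed point residual that a deterministic method can guarantee from a finite budget of evaluations with accuracy $\delta$ has order $\delta^{1/(s^2-1)}$.

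**Keywords.** Generalized projection; Hausdorff distance; Proximal point method; Quasi-equilibrium problem; Quasi φ-nonexpansive.

**2020 Mathematics Subject Classification.** 47J25, 65K15, 90C31, 90C33.

## 1. Introduction

Consider a closed convex subset $C$ of a real Banach space $E$, a bifunction $f:C\times C\to\mathbb R$ and a multivalued mapping $K:C\to2^C$. The quasi-equilibrium problem asks for a point $x^*\in K(x^*)$ with
$$f(x^*,y)\ge0,\qquad\forall y\in K(x^*).$$

Djafari Rouhani and Mohebbi [5] gave a strongly convergent algorithm for the case where $K$ is quasi φ-nonexpansive and some fixed point of $K$ solves the equilibrium problem on $C$. Each iteration projects $x^k$ onto $K(x^k)$ and uses the result to build a half-space. It then projects onto that half-space, averages with an anchor of weight $\alpha_k$, and takes a proximal step. Errors of order $o(\alpha_k)$ are allowed in the averaging, but the set $K(x^k)$ is used exactly. Since this set changes at every iteration, it is natural to ask: *how accurately must $K(x^k)$ be known?*

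Perturbations of fixed constraint sets have been studied for regularization methods [2] and for alternating projections [4]. In a Hilbert space, the projection of a point is ½-Hölder continuous with respect to the set [3, 11]. Together with the usual conditions on additive errors [15], this leads to the requirement $\delta_k=o(\alpha_k^2)$ or $\sum\delta_k^{1/2}<\infty$ on the Hausdorff errors $\delta_k$. If $E^*$ has modulus of convexity of power type $s$, the same reasoning leads to $\delta_k=o(\alpha_k^s)$. We know of no sharp result for moving sets.

Under the assumptions of [5] and this power type condition, we show that the relevant exponent is
$$\kappa=s-\frac1s .$$

- The algorithm converges strongly if $\delta_k=o(\alpha_k^\kappa)$ or $\sum\delta_k^{1/\kappa}<\infty$ (Theorem 3.1).
- In infinite-dimensional Hilbert spaces, where $\kappa=3/2$, the worst asymptotic error is given exactly by a scalar recursion, for every sequence $\delta_k\to0$ (Theorem 3.4). This yields a necessary and sufficient condition for convergence.
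- No smaller exponent works in $L^p[0,1]$, even for convex minimization over a continuously translated wedge (Theorem 4.1).
- The exponent belongs to the problem as well as to the algorithm. In $L^p[0,1]$, no deterministic method with a finite budget of evaluations of accuracy $\delta$ can guarantee a fixed point residual of smaller order than $\delta^{1/(s\kappa)}$, and the half-space step of [5] attains this order (Theorem 4.2).

Section 2 collects the tools. Section 3 contains the convergence analysis, Section 4 the lower bounds in $L^p$, and Section 5 some applications.

## 2. Preliminaries

Throughout, $E$ is uniformly convex, and the modulus of convexity of $E^*$ at $t$ is at least a positive multiple of $t^s$, where $s\ge2$. Then $E$ is uniformly smooth, and the duality mapping $J$ and its inverse are uniformly continuous on bounded sets. For $L^p$ and $\ell^p$ we take $s=\max\{2,p/(p-1)\}$. We write $d_H$ for the Hausdorff distance. The letters $c,M$ denote positive constants that may change from line to line.

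Put $V(x,\xi)=\|x\|^2-2\langle x,\xi\rangle+\|\xi\|^2$ and $\phi(x,y)=V(x,Jy)$. Then $V(x,\cdot)$ is convex, $(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2$, and
$$\phi(v,y)=\phi(v,x)+\phi(x,y)+2\langle v-x,Jx-Jy\rangle. \tag{2.1}$$
For a nonempty closed convex set $A$, the generalized projection $P_Ax$ is the minimizer of $\phi(\cdot,x)$ on $A$. It is continuous in $x$.

**Proposition 2.1** ([1, 9, 10]).

(i) *A point $y\in A$ equals $P_Ax$ if and only if $\langle w-y,Jx-Jy\rangle\le0$ for all $w\in A$. In particular, $\phi(w,P_Ax)\le\phi(w,x)$ for $w\in A$.*

(ii) *For bounded sequences, $\phi(x^k,y^k)\to0$ implies $\|x^k-y^k\|\to0$.*

(iii) *$V(x,\xi)\le V(x,\xi')+2\langle J^{-1}\xi-x,\xi-\xi'\rangle$ for all $x\in E$ and $\xi,\xi'\in E^*$.*

The next statement is the Xu–Roach inequality [16], in the form of [14, Corollary 4.5], applied in $E^*$.

**Proposition 2.2.** *For each $R>0$ there is $c>0$ such that $\phi(x,y)\ge c\|Jx-Jy\|^s$ whenever $\|x\|,\|y\|\le R$.*

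**Lemma 2.3** (see [15]). *Let $\alpha_k\in(0,1)$ with $\sum\alpha_k=\infty$, and let $c_k\ge0$ be summable. If $a_{k+1}\le(1-\alpha_k)a_k+\alpha_kb_k+c_k$ for large $k$, then $\limsup a_k\le\limsup b_k$.*

The following lemma produces a nearby set with a prescribed projection.

**Lemma 2.4.** *Let $A$ be closed and convex, $y\in A$ and $x\ne y$. Suppose that $\langle w-y,Jx-Jy\rangle\le\delta\|Jx-Jy\|$ for all $w\in A$. Then there is a closed convex set $A'$ with $d_H(A,A')\le\delta$ and $P_{A'}x=y$.*

*Proof.* Take $A'=\{w:d(w,A)\le\delta,\ \langle w-y,Jx-Jy\rangle\le0\}$. If the unit vector $n$ norms $Jx-Jy$, then $w-\delta n\in A'$ for every $w\in A$. Proposition 2.1(i) gives $P_{A'}x=y$. □

We use the assumptions of [5]. The set $C$ is nonempty, closed and convex, and:

- **B1:** $f(x,x)=0$ for all $x\in C$.
- **B2:** each $f(\cdot,y)$ is weakly upper semicontinuous.
- **B3:** each $f(x,\cdot)$ is convex and lower semicontinuous.
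- **B4:** for some $\theta\ge0$, $f(x,y)+f(y,x)\le\theta\langle x-y,Jx-Jy\rangle$ on $C\times C$.
- **B5:** $f(x,y)\ge0$ implies $f(y,x)\le0$.
- **B6:** $K$ has nonempty closed convex values. It is quasi φ-nonexpansive, that is, $\mathrm{Fix}(K)\neq\emptyset$ and $\phi(v,P_{K(x)}x)\le\phi(v,x)$ for $v\in\mathrm{Fix}(K)$, $x\in C$. It is also demiclosed, that is, $x^k\rightharpoonup x$ and $d(x^k,K(x^k))\to0$ imply $x\in\mathrm{Fix}(K)$.

Let $S(f,C)=\{x\in C:f(x,y)\ge0\ \forall y\in C\}$ and $S^*=\mathrm{Fix}(K)\cap S(f,C)$. It is standard that $S^*$ is closed and convex, and its points solve the quasi-equilibrium problem.

## 3. Strong convergence

In this section B1–B6 hold and $S^*\ne\emptyset$.

**Algorithm 1.**

**1. Initialization.** Take $x^0\in C$, anchors $u^k\to u$, a bounded sequence $\{e^k\}$ and tolerances $\delta_k>0$. Take $\gamma_k\in[\varepsilon,1]$ with $\varepsilon>0$, a bounded sequence $\lambda_k>\theta$, and $\alpha_k\in(0,1)$, $\beta_k\in[0,1]$ with
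$$\alpha_k\to0,\qquad\sum\alpha_k=\infty,\qquad1-\beta_k=o(\alpha_k).$$

**2. Iterative step.** Given $x^k$, let $A_k\subset E$ be any nonempty closed convex set with $d_H(A_k,K(x^k))\le\delta_k$. Put
$$y^k=P_{A_k}x^k,\qquad H_k=\Big\{w:\langle w-x^k,Jx^k-Jy^k\rangle\le-\tfrac{\gamma_k}2\phi(x^k,y^k)\Big\},\qquad z^k=P_{H_k}x^k, \tag{3.1}$$
$$w^k=J^{-1}\big(\alpha_kJu^k+(1-\alpha_k)(\beta_kJz^k+(1-\beta_k)Je^k)\big),$$
and find $x^{k+1}\in C$ with
$$f(x^{k+1},y)+\lambda_k\langle y-x^{k+1},Jx^{k+1}-Jw^k\rangle\ge0,\qquad\forall y\in C. \tag{3.2}$$

Problem (3.2) has a unique solution [8], [5, Proposition 3.1]. The choice $A_k=K(x^k)$ gives the algorithm of [5]. By a *run* we mean any admissible choice of $C,f,K$, the parameters and the sets $A_k$, together with the resulting iterates. We write $x^*=P_{S^*}u$ and
$$\sigma_0=0,\qquad\sigma_{k+1}=(1-\alpha_k)\sigma_k+\delta_k^{1/\kappa}.$$

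We state the main theorem first and prove it after two lemmas.

**Theorem 3.1.** *Let $E$ be as in Section 2, let B1–B6 hold, and let $S^*\neq\emptyset$. If $\sigma_k\to0$, then the sequence $\{x^k\}$ generated by Algorithm 1 converges strongly to $P_{S^*}u$. This holds in particular if $\delta_k=o(\alpha_k^\kappa)$ or $\sum\delta_k^{1/\kappa}<\infty$.*

The idea of the first lemma is that an error in the set can move the projection far only when the step is long, and a long step also produces a large decrease of φ.

**Lemma 3.2.** *Let $A,A'$ be nonempty closed convex sets with $d_H(A,A')\le\delta$. Put $\bar y=P_Ax$ and $y=P_{A'}x$, and obtain $z$ from $x$, $y$ and $\gamma\in(0,1]$ as in (3.1). Then, for some $t\in(0,1)$,*
$$Jz=(1-t)Jx+tJy,\qquad2\langle x-z,Jx-Jy\rangle=\gamma\phi(x,y). \tag{3.3}$$
*If moreover $\phi(v,\bar y)\le\phi(v,x)$ and $R\ge\max\{\|x\|,\|v\|,\delta\}$, then $\|y\|\le6R$ and*
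$$\phi(v,z)\le\phi(v,x)-\tfrac12\phi(z,x)+MR^{2-1/\kappa}\delta^{1/\kappa}, \tag{3.4}$$
*where $M$ depends only on $E$ and $s$.*

*Proof.* If $y=x$, then $z=x$ and everything is clear. Otherwise put $z_t=J^{-1}((1-t)Jx+tJy)$. On $[0,1]$, the function $2\langle x-z_t,Jx-Jy\rangle$ increases continuously and strictly from $0$ to $\phi(x,y)+\phi(y,x)$. It therefore equals $\gamma\phi(x,y)$ for exactly one $t\in(0,1)$. For this $t$ we have $z_t=z$ by Proposition 2.1(i), which proves (3.3).

By homogeneity we may assume $R=1$. Then $\phi(v,\bar y)\le4$, so $\|\bar y\|\le3$. The set $A'$ contains a point of norm at most $4$, so $\phi(y,x)\le25$ and $\|y\|,\|z\|\le6$. Put
$$a=\|Jx-Jy\|,\qquad b=\|Jy-J\bar y\|.$$
Since $d(y,A)\le\delta$ and $d(\bar y,A')\le\delta$, Proposition 2.1(i) gives
$$\langle y-\bar y,Jx-J\bar y\rangle\le\delta(a+b),\qquad\langle\bar y-y,Jx-Jy\rangle\le\delta a.$$
Adding these, as in Moreau's estimate [11], and using Proposition 2.2, we get
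$$cb^s\le\langle y-\bar y,Jy-J\bar y\rangle\le\delta(2a+b). \tag{3.5}$$
The bounds on the norms also give $\phi(v,y)\le\phi(v,\bar y)+11b\le\phi(v,x)+11b$.

By (2.1) and (3.3),
$$\phi(z,y)=\phi(z,x)+(1-\gamma)\phi(x,y), \tag{3.6}$$
$$\phi(v,z)=(1-t)\phi(v,x)+t\phi(v,y)-Q,\qquad Q=(1-t)\phi(z,x)+t\phi(z,y).$$
By (3.6), $\phi(z,y)\ge\phi(z,x)$, and hence $Q\ge\phi(z,x)$. One of $\|Jz-Jx\|$, $\|Jz-Jy\|$ is at least $a/2$, so Proposition 2.2 gives
$$\phi(z,y)\ge ca^s. \tag{3.7}$$
Thus $Q\ge tca^s$ as well. Averaging the two bounds on $Q$, we obtain
$$\phi(v,z)\le\phi(v,x)-\tfrac12\phi(z,x)+t(11b-ca^s).$$

If the last term is not positive, we are done. Otherwise $a\le Mb^{1/s}$, and also $b\le Mb^{1/s}$ because $b\le9$. Then (3.5) gives $b^s\le M\delta b^{1/s}$, so $b\le M\delta^{1/\kappa}$. □

**Lemma 3.3.** *Suppose that $\{\sigma_k\}$ is bounded and $\delta_k\to0$. Then $\{x^k\},\{y^k\},\{z^k\},\{w^k\}$ are bounded, and for every $\eta>0$,*
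$$\limsup_{k\to\infty}\Big[2\langle w^k-x^*,Ju-Jx^*\rangle-\frac\eta{\alpha_k}\big(\phi(z^k,x^k)+\phi(x^{k+1},w^k)\big)\Big]\le0. \tag{3.8}$$

*Proof.* By B5, $f(x^{k+1},x^*)\le0$. Hence (3.2) and (2.1) give
$$\phi(x^*,x^{k+1})\le\phi(x^*,w^k)-\phi(x^{k+1},w^k). \tag{3.9}$$
Let $B_k=1+\phi(x^*,x^k)$ and $\nu=1-\frac1{2\kappa}$. We may apply (3.4) with $v=x^*$ and $R\le M\sqrt{B_k}$. Together with (3.9) and the convexity of $V(x^*,\cdot)$, this gives
$$B_{k+1}\le(1-\alpha_k)B_k+\alpha_kL+M_1\delta_k^{1/\kappa}B_k^\nu$$
for some $M_1$ and all sufficiently large $L$. Since $\nu<1$, we can choose $L\ge B_0$ with $M_1(2L)^\nu\sup_k\sigma_k\le L$. Induction yields
$$B_k\le L+M_1(2L)^\nu\sigma_k\le2L.$$
So $\{x^k\}$ is bounded, and by Lemma 3.2 so are the other sequences.

For (3.8) we adapt the subsequence argument of [5, 13]. Suppose that the bracket stays above a positive number along a subsequence. Along it, $\phi(z^k,x^k)$ and $\phi(x^{k+1},w^k)$ are $O(\alpha_k)$. Hence $z^k-x^k\to0$ and $x^{k+1}-w^k\to0$. Also $Jw^k-Jz^k\to0$, so $w^k-z^k\to0$. By (3.3), $\phi(x^k,y^k)\to0$, and therefore
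$$d(x^k,K(x^k))\le\|x^k-y^k\|+\delta_k\to0.$$

Pass to a further subsequence along which $x^k$, $w^k$ and $x^{k+1}$ converge weakly to a point $v$. Then $v\in\mathrm{Fix}(K)$ by B6. Since $Jx^{k+1}-Jw^k\to0$, (3.2) and B2 give $v\in S(f,C)$. Thus $\langle v-x^*,Ju-Jx^*\rangle\le0$, contradicting the choice of the subsequence. □

**Proof of the main theorem (Theorem 3.1).** Since $\delta_k^{1/\kappa}\le\sigma_{k+1}$, Lemma 3.3 applies. Use Proposition 2.1(iii) with $\xi=Jw^k$ and $\xi'=\xi-\alpha_k(Ju^k-Jx^*)$. By the convexity of $V(x^*,\cdot)$,
$$\phi(x^*,w^k)\le(1-\alpha_k)\phi(x^*,z^k)+2\alpha_k\langle w^k-x^*,Ju-Jx^*\rangle+o(\alpha_k).$$
Combining this with (3.4), (3.9) and (3.8) for $\eta=1/4$, we obtain
$$\phi(x^*,x^{k+1})\le(1-\alpha_k)\phi(x^*,x^k)+M\delta_k^{1/\kappa}+o(\alpha_k).$$
Lemma 2.3, applied to $\phi(x^*,x^k)-M\sigma_k$, shows that $\phi(x^*,x^k)\to0$. Hence $x^k\to x^*$. The last assertion follows from Lemma 2.3 applied to $\sigma_k$. □

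In Hilbert spaces the effect of the errors can be computed exactly.

**Theorem 3.4.** *Let $E$ be a Hilbert space. Fix $\{\alpha_k\}$, $\{\gamma_k\}$ and $\{\delta_k\}$ as in Algorithm 1, with $\delta_k\to0$. Define*
$$c_k=\frac{\gamma_k}{(16(2-\gamma_k))^{1/3}},\qquad\rho_0=0,\qquad\rho_{k+1}=(1-\alpha_k)^{2/3}\big(\rho_k+c_k\delta_k^{2/3}\big),$$
*and $\Lambda=\limsup\rho_k\in[0,\infty]$. Then every run satisfies*
$$\limsup_{k\to\infty}\|x^k-P_{S^*}u\|\le\Lambda^{3/2}.$$
*If $E$ is infinite-dimensional, equality holds for some run with $C=E$, $f=0$, $\mathrm{Fix}(K)=\{0\}$ and anchors $u^k\to0$.*

*Proof.* Write $\pi_k=(1-\alpha_k)^{2/3}$, $r_k=\|x^k-x^*\|$ and $t=\gamma_k/2$. Then $z^k=x^k+t(y^k-x^k)$ and $c_k=t(4(1-t))^{-1/3}$. We omit the index $k$ within a single iteration.

*Step 1: The upper bound.* Assume $\Lambda<\infty$. By induction, $\rho_k\ge\sigma_k\inf_j\pi_jc_j$, and the infimum is positive. So Lemma 3.3 applies.

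Now (3.5) reads $b^2\le\delta(2a+b)$. Hence $b\le\sqrt{2\delta a}+\delta$ and $b^2=O(\delta)$. Fix $\eta\in(0,1)$. Since $\|y-x^*\|\le r+b$ and $t(1-t)a^2\ge\|z-x\|^2$,
$$\begin{aligned}\|z-x^*\|^2&=(1-t)r^2+t\|y-x^*\|^2-t(1-t)a^2\\&\le r^2+t\big[2r\sqrt{2\delta a}-(1-\eta)(1-t)a^2\big]-\eta\|z-x\|^2+O(\delta)\\&\le r^2+3c_k'r^{4/3}\delta^{2/3}-\eta\|z-x\|^2+O(\delta).\end{aligned}$$
The last line maximizes the bracket over $a\ge0$, and $c_k'=(1-\eta)^{-1/3}c_k$. We also have
$$\|w-x^*\|^2\le(1-\alpha_k)^2\|z-x^*\|^2+2\alpha_k\langle w-x^*,u-x^*\rangle+o(\alpha_k).$$

Put $v_k=\max\{r_k^{2/3},\eta\}$. By (3.9) and (3.8), the latter with $\eta/2$,
$$r_{k+1}^2\le\big[\pi_k(v_k+c_k'\delta_k^{2/3})\big]^3+o(\alpha_k+\delta_k^{2/3}).$$
The bracket is bounded away from zero, so taking cube roots preserves the order of the remainder. Since $1-\pi_k\ge2\alpha_k/3$ and $v_k\ge\eta$, we get for large $k$
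$$v_{k+1}\le\pi_k\Big(v_k+\frac{c_k\delta_k^{2/3}}{1-\eta}\Big)+(1-\pi_k)\eta.$$
Thus $D_k=v_k-\eta-\rho_k/(1-\eta)$ eventually satisfies $D_{k+1}\le\pi_kD_k$. As $\prod\pi_k=0$, we obtain $\limsup v_k\le\eta+\Lambda/(1-\eta)$. Now let $\eta\to0$.

*Step 2: An extremal run.* In the spirit of [7], we keep turning the iterates into new coordinates. Let $\{h_k\}$ be orthonormal. Put $\eta_k=L\sup_{j\ge k}\sqrt{\delta_j}$, with $L$ so large that $\delta_k\le\eta_k/8$ for all $k$. Then $\eta_k\downarrow0$ and $\delta_k/\eta_k\to0$. Take $C=E$, $f=0$, $\beta_k=1$ and $x^0=\eta_0h_0$.

Suppose that $x=x^k\in\mathrm{span}\{h_0,\dots,h_k\}$ and $r=\|x\|\ge\eta_k$. Put $n_k=x/r$ and
$$\omega=\Big(\frac{\delta}{16(1-t)^2r}\Big)^{1/3},\qquad\chi=(3-4t)\omega,\qquad a=2r\sin\omega,$$
$$\bar y=x+a(-\sin\omega\;n_k+\cos\omega\;h_{k+1}),\qquad y=x+a(\sin\chi\;n_k+\cos\chi\;h_{k+1}).$$
Then $0<\omega\le\chi<1$, $\omega_k\to0$ and $\|\bar y\|=r$. Moreover,
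$$\langle y-\bar y,x-\bar y\rangle=\langle\bar y-y,x-y\rangle=a^2(1-\cos(\omega+\chi))\le16(1-t)^2r\omega^3a=\delta a.$$
Consequently the segments
$$K(x^k)=\big[\bar y,\ y-\tfrac\delta a(x-\bar y)\big],\qquad A_k=\big[\bar y-\tfrac\delta a(x-y),\ y\big]$$
satisfy $P_{K(x^k)}x=\bar y$, $P_{A_k}x=y$ and $d_H(A_k,K(x^k))\le\delta$.

We have $\|z\|\ge r$, because
$$\|z\|^2=r^2+2tra\sin\chi+t^2a^2=r^2\big(1+(12t(1-t)+o(1))\omega^2\big).$$
This also gives $\|z\|^{2/3}=r^{2/3}+(1+o(1))c_k\delta^{2/3}$. Take $u^k=\eta_kz/\|z\|$. Then
$$r_{k+1}=\alpha_k\eta_k+(1-\alpha_k)\|z\|\ge\eta_{k+1},$$
so the construction continues, and
$$r_{k+1}^{2/3}\ge\pi_k\big(r_k^{2/3}+(1+o(1))c_k\delta_k^{2/3}\big).$$
Comparison with $(1-\eta)\rho_k$ for each $\eta\in(0,1)$ gives $\limsup r_k\ge\Lambda^{3/2}$.

*Step 3: Verification of B6.* The points $x^k$ are distinct and nonzero. Put $K(x)=\{0\}$ at all other points. Then $\mathrm{Fix}(K)=\{0\}$, and $K$ is quasi φ-nonexpansive.

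We claim that every bounded subsequence of $\{x^k\}$ is weakly null. We have $n_{k+1}=\cos\psi_k\,n_k+\sin\psi_k\,h_{k+1}$, where $\sin\psi_k=ta\cos\chi/\|z\|\ge\varepsilon\omega_k/8$. If $\sum\omega_k^2=\infty$, then $\prod\cos\psi_k=0$ and $n_k\rightharpoonup0$. If $\sum\omega_k^2<\infty$, we use
$$r_{k+1}\le\alpha_k\eta_k+(1-\alpha_k)(1+M\omega_k^2)r_k.$$
Dividing by the convergent products $\prod_{j\le k}(1+M\omega_j^2)$ and applying Lemma 2.3 gives $r_k\to0$. This proves the claim.

Finally, let $v^n\rightharpoonup v$ and $d(v^n,K(v^n))\to0$. Each $x^k$ occurs only finitely often among the $v^n$. Hence some subsequence of $\{v^n\}$ either is a subsequence of $\{x^k\}$ or tends to $0$ in norm. In both cases $v=0$. □

**Remark 3.5.** Let $E$ be an infinite-dimensional Hilbert space and let $\delta_k\to0$. Since $\rho_k\ge c\sigma_k$, Theorems 3.1 and 3.4 show that *all runs converge strongly to $P_{S^*}u$ if and only if $\sigma_k\to0$.* This holds for every admissible $\{\alpha_k\}$ if and only if $\sum\delta_k^{2/3}<\infty$. Indeed, if the series diverges, the choice $\alpha_k=\min\{\delta_k^{2/3},1/2\}$ gives $\liminf\sigma_k\ge1$.

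## 4. Optimality of the exponent

In this section $E=L^p[0,1]$ with $1<p<\infty$, $q=p/(p-1)$ and $s=\max\{2,q\}$. Define unit vectors $g_0,g_1,\dots$ of $L^q$ as follows.

- If $p\le2$, $g_j$ is the normalized indicator function of $(2^{-j-1},2^{-j})$.
- If $p>2$, $g_0=1$ and $g_1,g_2,\dots$ are the Rademacher functions.

The unit vectors $h_j=J^{-1}g_j$ are weakly null and biorthogonal to the $g_j$. We write $x_j=\langle x,g_j\rangle$ and
$$[\tau,a,b]=J^{-1}\big((1+\tau)g_0+ag_1+bg_2\big),\qquad G(\tau,a,b)=\tfrac12\big\|[\tau,a,b]\big\|^2.$$
For $x=[\tau,a,b]$ we have $(x_0,x_1,x_2)=\nabla G(\tau,a,b)$. Near the origin, $G$ is $C^2$, its second derivatives in $(a,b)$ are $O((|a|+|b|)^{s-2})$, and
$$x_0=1+\tau+O(|a|^s+|b|^s),\qquad x_1\asymp a|a|^{s-2},\qquad x_2\asymp b|b|^{s-2}. \tag{4.1}$$
Here $\asymp$ means equality up to a factor between two positive constants. For $p\le2$ these facts follow from $2G=((1+\tau)^q+|a|^q+|b|^q)^{2/q}$. For $p>2$ they hold because $G$ is smooth near the origin and even in each of $a,b$, with $G(\tau,0,0)=(1+\tau)^2/2$ and $G_{aa}(0)=G_{bb}(0)=q-1$.

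The extremal mapping in Theorem 3.4 is discontinuous. The next result shows that the exponent is optimal for very regular data too.

**Theorem 4.1.** *Let $E=L^p[0,1]$ and $0<\kappa'<\kappa$. Let $\{\alpha_k\}$, $\{\gamma_k\}$ be as in Algorithm 1, with $\{\alpha_k\}$ nonincreasing. Then there is a run with $\delta_k=\alpha_k^{\kappa'}$ in which no subsequence of $\{x^k\}$ converges strongly to $P_{S^*}u$. In this run:*

- *$C=E$, $u^k=u$ and $\beta_k=\lambda_k=1$;*
- *$f(x,y)=\Psi(y)-\Psi(x)$ for a continuous convex function $\Psi$;*
- *$K(x)$ is a translate of a fixed intersection of two half-spaces, by a vector depending continuously on $x$.*

*Proof.* Fix $\ell\in(0,1]$. For an integer $N\ge2$ put
$$m=\frac{Ns}{s-1}-1,\qquad\vartheta=\frac N{(s-1)m}=\frac N{Ns-s+1}<1.$$
As $N\to\infty$, $\vartheta\to1/s$. Choose $N$ with $s-\vartheta\ge\kappa'$. Let $F=\{x:x_1\le0\}$ and define
$$K(x)=(P_Fx)_2\,h_2+K_0,\qquad K_0=\{w:w_1\le0,\ w_1+\ell w_2\le0\},$$
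$$\Psi(x)=\big((x_0-1)_+^N-x_1\big)_+,\qquad D=\{x:\Psi(x)=0\}.$$
Since $P_Fx\in K(x)\subset F$, we have $P_{K(x)}x=P_Fx$ and $\mathrm{Fix}(K)=F$. As $F$ is weakly closed, B6 follows. Conditions B1–B5 hold with $\theta=0$, and
$$S^*=F\cap D=\{x:x_1=0,\ x_0\le1\}.$$

The set $U=\{x=[\tau,a,0]:a\ge0,\ \phi(h_0,x)\le r^2\}$ shrinks to $h_0$ as $r\to0$. Fix a small $r>0$. By (4.1) there is $x^0=[\tau_0,a_0,0]\in U\cap D$ with $\tau_0>0$. Let $u=[r,0,\omega]$. We shall choose the sets $A_k$ so that
$$x^k=[\tau_k,a_k,0]\in U\cap D,\qquad\tau_k\ge c_0\alpha_k^{1/m}. \tag{4.2}$$
The constant $c_0\in(0,\tau_0]$ is specified in Step 3, independently of $\omega$, and $\omega>0$ is chosen last. Then (4.2) holds for $k=0$. Assume it for some $k$.

*Step 1: A lower bound on $a_k$.* By (4.1) and $x^k\in D$,
$$\tau_k\le(x_1^k)^{1/N}+Ma_k^s\le Ma_k^{(s-1)/N}.$$
Hence $a_k\ge c_1\alpha_k^\vartheta$, with $c_1$ independent of $k$ and $\omega$.

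*Step 2: The choice of $A_k$.* We have $P_Fx^k=[\tau_k,0,0]$, so $K(x^k)=K_0$. For $0\le b\le\ell a_k$, consider $y=[\tau_k,0,-b]\in K_0$. By (3.3), the corresponding point $z$ is $[\tau_k,(1-t)a_k,-tb]$. The number $t$ is the unique root of a continuous, strictly monotone equation, so it is continuous in $b$. Proposition 2.2 and the bound on the second derivatives of $G$ give
$$\varepsilon ca_k^s\le\gamma_k\phi(x^k,y)=2\langle x^k-z,Jx^k-Jy\rangle\le Mta_k^s.$$
Thus $t\ge t_0$ for a constant $t_0>0$. Let $\omega\le(1-\alpha_0)t_0\ell c_1$. By Step 1 and the intermediate value theorem, there is $b\in[0,\ell a_k]$ with
$$(1-\alpha_k)tb=\alpha_k\omega. \tag{4.3}$$
In particular $b\le M\omega\alpha_k$.

For $w\in K_0$ we have $a_kw_1+bw_2\le0$, since $b\le\ell a_k$. Therefore
$$\langle w-y,Jx^k-Jy\rangle\le b|y_2|\le Mb^s,\qquad\|Jx^k-Jy\|\ge a_k.$$
Also $b^s/a_k\le M\omega^s\alpha_k^{s-\vartheta}\le M\omega^s\delta_k$. If $\omega$ is small enough, independently of $k$, Lemma 2.4 provides an admissible $A_k$ with $y^k=y$.

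*Step 3: The proximal step.* By (4.3),
$$w^k=[(1-\alpha_k)\tau_k+\alpha_kr,\ (1-\alpha_k)(1-t)a_k,\ 0].$$
Thus $Jw^k$ is a convex combination of $J[r,0,0]$, $Jx^k$ and $JP_Fx^k$, and so $w^k\in U$.

Let $x'=P_Dw^k$ and $\zeta=(x_0'-1)_+$. The optimality condition for this projection is
$$Jw^k-Jx'=\mu(N\zeta^{N-1}g_0-g_1),\qquad\mu\ge0,\qquad\mu(\zeta^N-x_1')=0.$$
Hence $x'=[\tau_{k+1},a_{k+1},0]$ with $a_{k+1}\ge\mu$. Since $h_0\in D$, we have $x'\in U$, and in particular $\mu\le1$. So $Jw^k-Jx'\in\partial\Psi(x')$, which means that $x^{k+1}=x'$.

If $\mu>0$, then $\zeta^N=x_1'\asymp a_{k+1}^{s-1}$. For small $r$, (4.1) then gives $\zeta\le2\tau_{k+1}$, and we also have $\mu N\zeta^{N-1}\le M\zeta^m$. In all cases, therefore,
$$\tau_{k+1}+M_2(\tau_{k+1})_+^m\ge(1-\alpha_k)\tau_k+\alpha_kr,$$
where $M_2$ depends only on $p$ and $N$.

Choose $c_0\le\min\{\tau_0,r/2\}$ with $M_2c_0^m\le r/2$, and put $\bar\tau=c_0\alpha_k^{1/m}$. The right side above is at least $\bar\tau+\alpha_kr/2\ge\bar\tau+M_2\bar\tau^m$. Thus $\tau_{k+1}\ge\bar\tau\ge c_0\alpha_{k+1}^{1/m}$, and (4.2) holds for $k+1$.

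Finally, $S^*$ is invariant under translation along $h_2$. By Proposition 2.1(i), $\langle h_2,Jx^*\rangle=\langle h_2,Ju\rangle=\omega$. But $\langle h_2,Jx^k\rangle=0$, so $\|Jx^k-Jx^*\|\ge\omega$ for every $k$. □

The proof uses only $g_0,g_1,g_2$, so it also works in $\ell^p$ and in $(\mathbb R^n,\|\cdot\|_p)$ for $n\ge4$. For $p=2$ the mapping is
$$K(x)=\{w:w_1\le0,\ w_1+\ell w_2\le\ell x_2\},$$
which is $\ell$-Lipschitz for $d_H$. Thus two linear constraints with an arbitrarily weak dependence on $x$ already force the exponent $3/2$.

We now consider arbitrary methods. A *δ-evaluation* of $K$ at $x$ returns a whole closed convex set within Hausdorff distance $\delta$ of $K(x)$. Let $\mathcal K$ be the class of mappings on $C=E$ that satisfy B6 and have a fixed point of norm at most $2$. Define the residual
$$\mathrm{Res}(x)=\|Jx-JP_{K(x)}x\|,$$
which equals $d(x,K(x))$ when $p=2$.

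**Theorem 4.2.** *Let $E=L^p[0,1]$. There are $c,M,\bar\delta>0$, depending only on $p$, such that the following hold for $0<\delta\le\bar\delta$.*

(i) *For every $K\in\mathcal K$, iterating (3.1) finds a point with $\mathrm{Res}(x)\le M\delta^{1/(s^2-1)}$ using at most $M\delta^{-1/\kappa}$ δ-evaluations.*

(ii) *For every $n$ and every deterministic method using at most $n$ δ-evaluations, there are $K\in\mathcal K$ and valid answers for which the output satisfies $\mathrm{Res}(x)\ge c\delta^{1/(s^2-1)}$.*

*Proof.* (i) Let $v$ be a fixed point with $\|v\|\le2$. Start at $x=0$ and take $\gamma=1$. While $\phi(v,x)\le4$, inequality (3.4) applies with $R=4$. Denote its last term by $\Delta$.

If $\phi(z,x)>4\Delta$, replace $x$ by $z$. This lowers $\phi(v,x)$ by at least $\Delta$, so it happens at most $4/\Delta$ times. Otherwise stop. Then (3.6) and (3.7) give $a^s\le M\delta^{1/\kappa}$, and (3.5) gives $b\le\max\{a,M\delta^{1/(s-1)}\}$. Since $\mathrm{Res}(x)\le a+b$ and $s\kappa=s^2-1$, the claim follows.

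(ii) We use a resisting oracle, as in [12]. Treat the output as one more query. Let $0<b\le a\le1/8$ be numbers to be chosen.

*Step 1: The answers.* If $\|Jx-g_0\|>1/8$, call $x$ *far* and answer $\{h_0\}$.

Otherwise call $x$ *near*. Choose $\xi\in L^q$ and $i\ge1$, depending only on $x$, with $\|Jx-\xi\|\le b^s$ and the following property. If $p\le2$, $\xi$ vanishes on the supports of all $g_j$ with $j\ge i$. If $p>2$, $\xi$ is a function of $g_1,\dots,g_{i-1}$.

For $j\ge i$, put $g_j'=g_j$ if $p\le2$, and $g_j'=g_j\mathbf 1_{\{\xi\ge1/2\}}$ if $p>2$. Since $\|\xi-g_0\|\le1/4$, we have $\langle h_j,g_j'\rangle\ge1/2$ in both cases. Also $\langle h_l,g_j'\rangle=0$ for $l\ne j$. Answer with the closed convex hull of the points
$$y^{(j)}=J^{-1}(\xi+ag_i'+bg_j'),\qquad j>i.$$

The function $\Gamma(a,b)=\frac12\|\xi+ag_i'+bg_j'\|^2$ does not depend on $j$ and is even in each variable. Uniformly in $\xi$,
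$$\langle y^{(j)},g_i'\rangle=\Gamma_a=O(a^{s-1}),\qquad\langle y^{(j)},g_j'\rangle=\Gamma_b=O(b^{s-1}). \tag{4.4}$$
For $p\le2$ this follows from the disjointness of the supports. For $p>2$ it holds because $\xi+ag_i'+bg_j'\ge1/4$ on $\{\xi\ge1/2\}$, so the second derivatives of $\Gamma$ are uniformly bounded. Moreover, $\langle y^{(j)},g_l'\rangle=0$ for $l>i$, $l\ne j$.

*Step 2: The mapping.* After the method has stopped, choose $l\geq1$ larger than all the indices $i$ used, and such that $2\langle h_l,Jx\rangle\le\phi(h_0,x)$ at each far query. Put $v=h_0+h_l$.

At a far query, set $K(x)=\{h_0\}$. Then $\mathrm{Res}(x)>1/8$, and by (2.1),
$$\phi(v,x)-\phi(v,h_0)=\phi(h_0,x)-2\langle h_l,Jx\rangle\ge0.$$

At a near query, put $y=y^{(l)}$. Testing with $h_i$ gives $\|Jx-Jy\|\ge a/2-b^s\ge a/4$. The number $\langle y^{(j)},g_i'\rangle$ is the same for all $j$. Hence (4.4) gives a constant $M_3$, depending only on $p$, such that
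$$\langle y^{(j)}-y,Jx-Jy\rangle=\langle y^{(j)}-y,Jx-\xi\rangle+b\langle y-y^{(j)},g_l'\rangle\le M_3b^s,$$
$$\phi(v,y)-\phi(v,x)=2\Gamma(a,b)-2\Gamma(0,0)-2b\langle h_l,g_l'\rangle+O(b^s)\le M_3a^s-b.$$
Take $b=M_3a^s$, and determine $a$ by $4M_3^{s+1}a^{s^2-1}=\delta$. For small $\delta$ we have $b\le a\le1/8$. Then $\phi(v,y)\le\phi(v,x)$ and $M_3b^s=\delta a/4$. Lemma 2.4 now gives a set $K(x)$ within distance $\delta$ of the answer, with $P_{K(x)}x=y$. In particular $\mathrm{Res}(x)\ge a/4$.

At all other points put $K(x)=\{v\}$. The point $v$ was not queried, since at each query $P_{K(x)}x\ne x$ and $\phi(v,P_{K(x)}x)\le\phi(v,x)$. Hence $\mathrm{Fix}(K)=\{v\}$, and $K$ is quasi φ-nonexpansive. It is demiclosed because it differs from the constant mapping $\{v\}$ at only finitely many points, none of them fixed. So $K\in\mathcal K$, and every query, including the output, has residual at least $a/4=c\delta^{1/(s^2-1)}$. □

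## 5. Applications

In the following examples $\alpha_k=1/(k+2)$.

**Example 5.1.** Consider a quasi-variational inequality in $\ell^p$, so that $f(x,y)=\langle y-x,T(x)\rangle$, with B1–B6 and $S^*\ne\emptyset$. By Theorem 3.1, it suffices to compute $K(x^k)$ with accuracy $o(k^{-\kappa})$. Some values are listed below.

| $p$ | Exponent $s$ from Hölder continuity | Exponent $\kappa$ |
|---|---|---|
| $p\ge2$ | $2$ | $3/2$ |
| $3/2$ | $3$ | $8/3$ |
| $4/3$ | $4$ | $15/4$ |

**Example 5.2.** Let $C$ be a compact convex subset of Euclidean $\mathbb R^n$, $n\ge2$, with B1–B6 and $S^*\ne\emptyset$. By Dudley's theorem [6], each $K(x)$ is within Hausdorff distance $O(m^{-2/(n-1)})$ of a polytope with at most $m$ facets, uniformly in $x$. We may therefore replace $K(x^k)$ by a polytope with at most $m_k$ facets whenever $m_k/k^{3(n-1)/4}\to\infty$. The Hölder estimate would require $m_k/k^{n-1}\to\infty$.

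**Example 5.3.** Let $E=\ell^2$, $\gamma_k=1$ and $\delta_k=L(k+2)^{-3/2}$. These errors are summable and are $o(\alpha_k)$. Since $1-\pi_k\sim\frac23\alpha_k$, the recursion in Theorem 3.4 gives $\rho_k\to\frac32\,16^{-1/3}L^{2/3}$. Hence
$$\max_{\text{runs}}\ \limsup_{k\to\infty}\|x^k-P_{S^*}u\|=\frac{3\sqrt6}{16}\,L.$$
The maximum is attained on a problem with a unique solution, so in that run the iterates do not converge strongly to any solution.

## References

[1] Y.I. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, Lecture Notes in Pure and Appl. Math. 178, Marcel Dekker, New York, 1996, 15–50.

[2] Y.I. Alber, C.E. Chidume, H. Zegeye, Regularization of nonlinear ill-posed equations with accretive operators, Fixed Point Theory Appl. 2005 (2005) 11–33.

[3] H. Attouch, R.J.-B. Wets, Quantitative stability of variational systems II. A framework for nonlinear conditioning, SIAM J. Optim. 3 (1993) 359–381.

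[4] C.A. De Bernardi, E. Miglierina, A variational approach to the alternating projections method, arXiv:1907.13402.

[5] B. Djafari Rouhani, V. Mohebbi, On the approximation of solutions of quasi-equilibrium problems with errors, Commun. Optim. Theory 2026 (2026) 11.

[6] R.M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory 10 (1974) 227–236.

[7] A. Genel, J. Lindenstrauss, An example concerning fixed points, Israel J. Math. 22 (1975) 81–86.

[8] A.N. Iusem, M. Nasri, Inexact proximal point methods for equilibrium problems in Banach spaces, Numer. Funct. Anal. Optim. 28 (2007) 1279–1308.

[9] S. Kamimura, W. Takahashi, Strong convergence of a proximal-type algorithm in a Banach space, SIAM J. Optim. 13 (2002) 938–945.

[10] F. Kohsaka, W. Takahashi, Strong convergence of an iterative sequence for maximal monotone operators in a Banach space, Abstr. Appl. Anal. 2004 (2004) 239–249.

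[11] J.J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, J. Differential Equations 26 (1977) 347–374.

[12] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[13] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal. 75 (2012) 742–750.

[14] B. Sprung, Upper and lower bounds for the Bregman divergence, arXiv:1808.00772.

[15] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002) 240–256.

[16] Z.B. Xu, G.F. Roach, Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces, J. Math. Anal. Appl. 157 (1991) 189–210.
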